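# Provisioning a Primary Path with Its Backup: An Exact Algorithm for One Failure and a Tight Ratio for Unboundedly Many

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the single source–sink provisioning and restoration problem of Chekuri, Gupta, Kumar, Naor, and Raz. Every edge of an undirected graph has a primary cost and a backup cost that is no larger. The goal is to buy a primary $s$–$t$ path and a set of backup edges, at minimum total cost, so that $s$ and $t$ stay connected after any $k$ edge failures. Chekuri et al. gave a 2-approximation for every $k$ and left the NP-hardness of the problem unresolved.

We ask when the factor 2 is necessary. For $k=1$ we give a deterministic polynomial-time *exact* algorithm. It also applies when the single failure may occur at a vertex from a prescribed set. In contrast, the problem is known to be NP-hard if the backup must be a path disjoint from the primary. When $k$ is part of the input, we show that a ratio of $2-\varepsilon$ is NP-hard to achieve for every fixed $\varepsilon>0$. The case of fixed $k\ge2$ remains open.

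**Key Words.** Network design, Restoration, Disjoint paths, Dieudonné determinant, Hardness of approximation.

## 1. Introduction

A protected connection reserves two kinds of bandwidth. Primary bandwidth carries its traffic and belongs to it alone. Backup bandwidth is idle until something fails, and can often be shared with earlier connections. A new demand therefore sees two prices on each link, of which the backup price is the lower [11]. If the two prices agree, the cheapest protected connection is a minimum cost flow [16]. If they differ, finding the cheapest pair of disjoint primary and backup paths is NP-hard [12], [18].

Chekuri et al. [5, Section 6] studied a more permissive formulation, which only requires the *union* of the primary path and the backup edges to survive failures. They showed that choosing a shortest primary path and then protecting it costs at most twice the optimum. They also gave two linear programming relaxations, both with integrality gap 2 already for one failure, and remarked that NP-hardness was unknown.

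This evidence suggests that the problem is hard and that 2 may be the right ratio. We ask where a loss really comes from: the second cost function, or the number of failures? We find that for one failure the second cost function forces no loss at all. For an unbounded number of failures it forces the entire factor of 2.

1.1. *Models and Results.* An instance of *single source–sink provisioning and restoration* (SSSPR) consists of an undirected graph $G=(V,E)$ with $n$ vertices and $m$ edges, distinct vertices $s,t$, an integer $k$, and integer costs $c_1(e)\ge c_2(e)\ge0$ written in binary. A *solution* is a simple $s$–$t$ path $p$ and a set $q\subseteq E\setminus p$ such that $p\cup q$ still connects $s$ to $t$ after any $k$ edges are removed. Its cost is $c_1(p)+c_2(q)$, and $\mathsf{OPT}$ is the least cost of a solution.

*One failure.* We solve SSSPR with $k=1$ exactly in deterministic polynomial time (Theorem 4.4). The result holds in a more general model, where the input also specifies a set of *fragile* vertices in $V\setminus\{s,t\}$. Here $p\cup q$ must survive the loss of any one edge or any one fragile vertex. The running time is a polynomial of high degree, which we have not tried to optimize.

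*Two unrelated costs.* The main step needs no inequality between the costs. For any positive $c_1,c_2$ on an undirected graph, we find in polynomial time edge sets $P,Q$ such that $P$ connects $s$ to $t$ and $P\cup Q$ contains two edge-disjoint $s$–$t$ paths, provided that $G$ has such paths. Moreover,
$$c_1(P)+c_2(Q)\le c_1(\alpha)+c_2(\beta)$$
for *every* pair of edge-disjoint $s$–$t$ paths $\alpha,\beta$ (Theorem 3.4). Thus we can match the cost of the best disjoint pair, although that pair is NP-hard to find.

*Many failures.* When $k$ is part of the input, SSSPR is NP-hard to approximate within $2-\varepsilon$, for every fixed $\varepsilon>0$ (Theorem 5.2). In this setting the ratio of [5] is optimal unless P = NP.

1.2. *Related Work.* We know of no earlier improvement on the ratio 2 for SSSPR, even for $k=1$, and of no hardness result for it. Li et al. [12] proved hardness for disjoint paths with different cost functions, and Xu et al. [18] treated undirected graphs with ordered costs. The fault-tolerant path problem is also solvable in polynomial time for one failure [1]. It has two kinds of edges but only one cost function. Our hardness proof embeds in SSSPR the problem of buying an $s$–$t$ path in each of two overlapping networks, which was studied by Kakimura et al. [10].

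The algorithm draws on several earlier ideas. Intersecting pairs of paths are cancelled algebraically in work on disjoint shortest paths [2]. Our cancellation rule is a Möbius function computation in the sense of Rota [15]. Keeping only a basis of the partial solutions is the method of [14] and, with weights, of [4]. Treating one of two words as a coefficient in a skew field comes from the theory of multitape automata [7], [17]. Costs in binary are handled by a theorem of Hirai and Ikeda [9]. Finally, the description of a backup by overlapping detours appears in [5, Lemma B.1], and our graph of vertex pairs resembles the token game of Feldman and Ruhl [6].

1.3. *Paper Organization.* Section 2 gives a test that accepts all disjoint pairs of walks and rejects all pairs with a single point of failure. Section 3 uses it to match the cost of the best disjoint pair. Section 4 derives the exact algorithm, and Section 5 proves the hardness result.

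## 2. A Test for Single Points of Failure

Let $X=V\cup E$ be the set of *elements*, and let $N=|X|$. An element is *fragile* if it is an edge or a fragile vertex. A *walk* is a nonempty sequence of elements in which any two consecutive ones are an edge and one of its ends, in either order. We write $E(\alpha)$ for the set of edges of a walk $\alpha$. Vertices have cost zero, and $c_i(\alpha)$ counts edges with multiplicity. Two walks are *independent* if they share no fragile element.

Let $x,y,x',y'$ be vertices, not necessarily distinct. An edge set $U$ *links* $(x,y)$ to $(x',y')$ if $(V,U)$ contains two independent paths, one starting at $x$ and one at $y$, that end at $x'$ and $y'$ in some order. A path may be a single vertex.

Linking is a flow condition. Attach a new source to $x,y$ and a new sink to $x',y'$, using four new edges. Give all edges and fragile vertices capacity 1, and leave the other vertices uncapacitated. Then $U$ links the pairs if and only if this extension of $(V,U)$ carries a flow of value 2.

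For sequences of elements $\alpha,\beta$ we define $\Phi(\alpha,\beta)\in\mathbb F_2$. If either sequence is empty, set $\Phi(\alpha,\beta)=1$. For elements $a,b$, set
$$
\Phi(\alpha a,\beta b)=
\begin{cases}
0&\text{if $a=b$ and $a$ is fragile},\\
\Phi(\alpha,\beta b)+\Phi(\alpha a,\beta)-\Phi(\alpha,\beta)&\text{otherwise}.
\end{cases}
\tag{2.1}
$$
We call the first case a *collision*.

For intuition, when $\alpha,\beta$ are simple paths, $\Phi$ is the parity of the number of sets of shared fragile elements that both paths visit in the same order. A single point of failure can be added to or removed from any such set, so it makes this number even. Our algorithm cannot keep its walks simple, and we need the same conclusion for arbitrary walks.

**LEMMA 2.1.** *Let $\alpha$ be a walk from $x$ to $x'$ and $\beta$ a walk from $y$ to $y'$. If they are independent, then $\Phi(\alpha,\beta)=1$. If $\Phi(\alpha,\beta)=1$, then $E(\alpha)\cup E(\beta)$ links $(x,y)$ to $(x',y')$.*

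PROOF. Write $\alpha=a_1\cdots a_\ell$ and $\beta=b_1\cdots b_r$, and let $\Phi_{i,j}=\Phi(a_1\cdots a_i,b_1\cdots b_j)$. If there is no collision, all these values equal 1. This proves the first statement.

Now suppose that $U=E(\alpha)\cup E(\beta)$ does not link the pairs. By the max-flow min-cut theorem, one element $z$ of capacity 1 separates the new source from the new sink. Each of the four new edges is avoided by the extension of one of the two walks. Hence $z$ is a fragile element of $(V,U)$.

Let $Z$ be the set of elements of $(V,U)$, other than $z$, that cannot be reached from $x$ or $y$ by a walk in $(V,U)$ avoiding $z$. Let $Z^+=Z\cup\{z\}$. Then $x',y'\in Z^+$. If $a_i\in Z$, then $i\ge2$ and $a_{i-1}\in Z^+$. The same holds for $\beta$. We prove the following statements together, by induction on $i+j$:

- (a) If $a_i\in Z$ and $j\ge 0$, then $\Phi_{i,j}=\Phi_{i-1,j}$.
- (b) If $b_j\in Z$ and $i\ge 0$, then $\Phi_{i,j}=\Phi_{i,j-1}$.
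- (c) If $a_i,b_j\in Z^+$, then $\Phi_{i,j}=0$.

Statement (a) is trivial for $j=0$, so let $j\ge1$. If $(i,j)$ is not a collision, then
$$\Phi_{i,j}-\Phi_{i-1,j}=\Phi_{i,j-1}-\Phi_{i-1,j-1},$$
which is zero by (a) at $(i,j-1)$. If $(i,j)$ is a collision, then $\Phi_{i,j}=0$. In that case $b_j=a_i\in Z$ and $a_{i-1}\in Z^+$, so $\Phi_{i-1,j}=0$ by (c) at $(i-1,j)$. This proves (a), and (b) is symmetric.

For (c), if $a_i=b_j=z$ we have a collision. Otherwise we may assume by symmetry that $a_i\in Z$. Then (a), together with (c) at $(i-1,j)$, gives $\Phi_{i,j}=\Phi_{i-1,j}=0$.

Applying (c) at $(\ell,r)$ gives $\Phi(\alpha,\beta)=0$. □

Extending one of the walks changes $\Phi$ in a simple way.

**LEMMA 2.2.** *Suppose that $a$ is fragile and occurs in $\beta$, and let $\beta'$ be the prefix of $\beta$ ending with the last occurrence of $a$. Then $\Phi(\alpha a,\beta)=\Phi(\alpha,\beta)-\Phi(\alpha,\beta')$. In all other cases $\Phi(\alpha a,\beta)=\Phi(\alpha,\beta)$.*

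PROOF. Let $\beta_j$ be the prefix of length $j$, and put $\Delta_j=\Phi(\alpha a,\beta_j)-\Phi(\alpha,\beta_j)$. Then $\Delta_0=0$. By (2.1), $\Delta_j=-\Phi(\alpha,\beta_j)$ if the $j$th element of $\beta$ collides with $a$, and $\Delta_j=\Delta_{j-1}$ otherwise. □

## 3. Matching the Cost of the Best Disjoint Pair

In this section $c_1,c_2$ are arbitrary positive integer edge costs, and the vertices $x,y,x',y'$ are fixed. We associate with each primary walk an $N$-dimensional vector that records its outcome against all backup walks at once. Linear algebra then reduces the primary walks to a short list of candidates.

3.1. *Algebraic Preliminaries.* We use the following standard notions; see [8, Section 2]. Let $\mathbb D$ be the free skew field over $\mathbb F_2$ on noncommuting variables $\xi_0$ and $\xi_b$, $b\in X$. Let $\mathbb D(\tau)$ be the skew field of rational functions in a further variable $\tau$ that commutes with everything. Its members expand as Laurent series in $\tau^{-1}$. The *degree* is the leading exponent, with $\deg 0=-\infty$. It satisfies
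$$\deg(fg)=\deg f+\deg g,\qquad \deg(f+g)\le\max\{\deg f,\deg g\}.$$
Hence $\mathcal O=\{f\in\mathbb D(\tau):\deg f\le0\}$ is a ring. An *$\mathcal O$-combination* of row vectors is a linear combination with coefficients from $\mathcal O$ written on the left.

For a square matrix $B$ over $\mathbb D(\tau)$, let $\deg\operatorname{Det}B$ be the degree of its Dieudonné determinant. It equals $-\infty$ exactly when $B$ is singular, and it is additive over matrix products. For a block triangular matrix it is the sum of the values of the diagonal blocks. For a $1\times1$ matrix it is the degree of the entry.

**THEOREM 3.1** (Hirai and Ikeda [9, Theorem 1.2], over $\mathbb F_2$). *Given square matrices $B_i$ over $\mathbb F_2$ and integers $d_i$ in binary, one can compute $\deg\operatorname{Det}\sum_i B_i\xi_i\tau^{d_i}$ in deterministic polynomial time. Here the $\xi_i$ are distinct noncommuting variables.*

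Give each element $b$ the weight $w_b=\xi_b\xi_0^{-1}\tau^{-c_2(b)}$. Call a matrix *linear* if it has the form $B_0+\sum_bB_bw_b$, with coefficient matrices over $\mathbb F_2$. Multiplying on the right by $\xi_0$ preserves $\deg\operatorname{Det}$ and gives a matrix as in Theorem 3.1. We can therefore compute $\deg\operatorname{Det}$ of a linear matrix in polynomial time. This is the only computation over $\mathbb D(\tau)$ that the algorithm performs.

3.2. *The Vector of a Primary Walk.* For a walk $\beta=b_1\cdots b_r$ with $b_1=y$, let $w(\beta)=w_{b_2}\cdots w_{b_r}$. For a possibly empty sequence $\alpha$, define row vectors indexed by $X$:
$$
g_\alpha(b)=\sum_{\beta\text{ a walk from }y\text{ to }b}\Phi(\alpha,\beta)\,w(\beta),
\qquad h_\alpha=\tau^{-c_1(\alpha)}g_\alpha .
$$
Only finitely many walks have any given cost, so these sums are Laurent series in $\tau^{-1}$. Distinct words in the $\xi_b\xi_0^{-1}$ are linearly independent over $\mathbb F_2$, as the substitution $\xi_0=1$ shows. Thus different walks do not cancel, and
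$$
-\deg h_\alpha(y')=\min\{c_1(\alpha)+c_2(\beta):\ \beta\text{ is a walk from $y$ to $y'$},\ \Phi(\alpha,\beta)=1\}.\tag{3.1}
$$

Let $A$ be the $X\times X$ matrix with $A[b,b']=w_{b'}$ if $b$ and $b'$ are incident, and zero entries elsewhere. If $a$ is fragile, let $\Pi_a$ be the matrix whose only nonzero entry is a 1 at $(a,a)$. Otherwise let $\Pi_a=0$. Put $A_a=A(I-\Pi_a)$.

The geometric series in $A$ and in $A_a$ converge, so $I-A$ and $I-A_a$ are invertible. The entries of $(I-A)^{-1}$ sum the weights of all walks with given ends. For fragile $a$, row $a$ of $(I-A_a)^{-1}$ sums the weights of the walks that start at $a$ and never return to it. Splitting each walk at its last occurrence of $a$ and applying Lemma 2.2, we obtain
$$
g_\emptyset=\mathbf 1_y(I-A)^{-1},\qquad
g_{\alpha a}=g_\alpha\bigl(I-\Pi_a(I-A_a)^{-1}\bigr),\tag{3.2}
$$
where $\mathbf 1_y$ is the unit row vector at $y$. In particular, all these vectors have entries in $\mathbb D(\tau)$. Moreover, $h_{\alpha a}=h_\alpha M_a$ for a matrix $M_a$ that does not depend on $\alpha$.

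**LEMMA 3.2.** *Given walks $\alpha_1,\dots,\alpha_d$ and elements $b_1,\dots,b_d$, we can compute $\deg\operatorname{Det}\,(h_{\alpha_i}(b_j))_{i,j}$ in polynomial time.*

PROOF. Replacing $h$ by $g$ increases the answer by $\sum_ic_1(\alpha_i)$, so we may work with $g$. Let $\alpha=a_1\cdots a_\ell$, and let $g_0,\dots,g_\ell$ be the vectors of its prefixes. By (3.2),
$$g_0(I-A)=\mathbf 1_y,\qquad g_i(I-A_{a_i})-g_{i-1}(I-A_{a_i}-\Pi_{a_i})=0\quad(1\le i\le\ell).$$
These equations have the form $(g_0,\dots,g_\ell)T_\alpha=(\mathbf 1_y,0,\dots,0)$. The matrix $T_\alpha$ is linear and block triangular, with invertible diagonal blocks. Hence $g_\alpha(b)$ is the entry of $T_\alpha^{-1}$ in row $(0,y)$ and column $(\ell,b)$.

Let $T=\operatorname{diag}(T_{\alpha_1},\dots,T_{\alpha_d})$. Then $(g_{\alpha_i}(b_j))_{i,j}=BT^{-1}C$ for explicit 0–1 matrices $B,C$. Row $i$ of $B$ selects the required row of the $i$th block. Column $j$ of $C$ selects the required column for $b_j$ in every block. Finally,
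$$
\begin{pmatrix}T&C\\-B&0\end{pmatrix}
=\begin{pmatrix}I&0\\-BT^{-1}&I\end{pmatrix}
\begin{pmatrix}T&C\\0&BT^{-1}C\end{pmatrix}.
$$
So $\deg\operatorname{Det}(BT^{-1}C)$ is $\deg\operatorname{Det}$ of the left-hand side minus $\deg\operatorname{Det}T$. Both of these matrices are linear and have polynomial size. □

**LEMMA 3.3.** *Given a list of walks, we can find in polynomial time a sublist of at most $N$ walks such that, for every listed walk $\alpha$, the vector $h_\alpha$ is an $\mathcal O$-combination of the $h$-vectors of the sublist.*

PROOF. Consider Gaussian elimination on the rows $h_\alpha$. Initially every row is active, and we process the columns in order. If all active rows vanish in the current column, we skip it. Otherwise we choose as pivot an active row whose current entry has maximum degree, and make it inactive. We subtract left multiples of it from the remaining active rows to clear their entries in this column.

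By the choice of pivot, all multipliers lie in $\mathcal O$. By induction, each current row is its original row minus an $\mathcal O$-combination of the original rows of earlier pivots. At the end all active rows are zero. The walks of the at most $N$ pivots therefore form the required sublist.

We do not need to carry out the row operations. It suffices to know the degree of the current entry of each active row $\alpha$ in the current column $b$. Take the submatrix of the original matrix on the previous pivot rows followed by $\alpha$, and the previous pivot columns followed by $b$. The row operations so far multiply it on the left by a unit lower triangular matrix, and make it upper triangular. Its $\deg\operatorname{Det}$ is thus the desired degree plus the known degrees of the previous pivot entries. Lemma 3.2 computes this value. □

3.3. *The Algorithm.* We build lists $\mathcal L_\ell(a)$ of walks from $x$ to $a$ with $\ell$ elements, and then complete each candidate by a flow computation.

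- Let $\mathcal L_1(x)$ consist of the one-element walk $x$, and let $\mathcal L_1(a)$ be empty for $a\ne x$.
- For $\ell=1,\dots,2n-2$ and each $a\in X$, form all walks $\alpha a$ with $\alpha\in\mathcal L_\ell(a')$ and $a'$ incident to $a$. Apply Lemma 3.3 to them to obtain $\mathcal L_{\ell+1}(a)$.
- For each $\alpha\in\bigcup_\ell\mathcal L_\ell(x')$, put $P=E(\alpha)$. Find a set $Q$ of minimum $c_2$-cost such that $P\cup Q$ links $(x,y)$ to $(x',y')$. This is a minimum cost flow problem in which the edges of $P$ are free.
- Return the pair minimizing $c_1(P)+c_2(Q)$, or fail if there is none.

**THEOREM 3.4.** *For any undirected graph and any positive integer edge costs $c_1,c_2$, this algorithm runs in deterministic polynomial time. If it returns $(P,Q)$, then $(V,P)$ connects $x$ to $x'$ and $P\cup Q$ links $(x,y)$ to $(x',y')$. If there are independent paths $\alpha^*$ from $x$ to $x'$ and $\beta^*$ from $y$ to $y'$, then it does not fail, and*
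$$c_1(P)+c_2(Q)\le c_1(\alpha^*)+c_2(\beta^*).$$

PROOF. Each call to Lemma 3.3 receives at most $N^2$ walks, each with fewer than $2n$ elements. This gives the time bound, and the second assertion holds by construction.

We claim that for every walk $\alpha$ from $x$ to $a$ with $\ell\le2n-1$ elements, $h_\alpha$ is an $\mathcal O$-combination of the vectors of $\mathcal L_\ell(a)$. This is clear for $\ell=1$. For larger $\ell$, take the combination for $\alpha$ with its last element removed, and multiply it on the right by $M_a$. This expresses $h_\alpha$ through the walks from which $\mathcal L_\ell(a)$ was selected. The claim follows from Lemma 3.3, since $\mathcal O$ is a ring.

Let $\gamma=c_1(\alpha^*)+c_2(\beta^*)$. Lemma 2.1 gives $\Phi(\alpha^*,\beta^*)=1$, so $\deg h_{\alpha^*}(y')\ge-\gamma$ by (3.1). The path $\alpha^*$ has at most $2n-1$ elements, so the claim applies to it. An $\mathcal O$-combination cannot have larger degree than all the terms it combines. Hence some listed walk $\alpha$ ending at $x'$ has $\deg h_\alpha(y')\ge-\gamma$.

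By (3.1), there is a walk $\beta$ from $y$ to $y'$ with $\Phi(\alpha,\beta)=1$ and $c_1(\alpha)+c_2(\beta)\le\gamma$. By Lemma 2.1, $E(\beta)$ is an admissible choice of $Q$ for $P=E(\alpha)$. The returned pair therefore costs at most $\gamma$. □

## 4. An Exact Algorithm for One Failure

We return to SSSPR with $k=1$ and $c_1\ge c_2$, allowing fragile vertices. Theorem 3.4 is not yet sufficient, because an optimal solution can be cheaper than every disjoint pair. Its primary path may switch between the two disjoint paths of $p\cup q$ along additional segments. We show that these segments are shortest paths, and that the parts between them can be optimized separately.

We discard the components of $G$ that do not contain $s$, and assume that $t$ remains. Number the edges $e_1,\dots,e_m$, and replace $c_i(e_j)$ by $2^mc_i(e_j)+2^{j-1}$ for $i=1,2$. The added terms total less than $2^m$ in any solution, so an optimum for the new costs is an optimum for the old ones. From now on we use the new costs. They satisfy $c_1\ge c_2\ge1$, and distinct edge sets have distinct $c_1$-costs. Let $R(u,v)$ be the unique $c_1$-shortest path from $u$ to $v$.

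Call an edge set *resilient* if it connects $s$ to $t$ after the removal of any one fragile element.

**PROPOSITION 4.1.** *If $P$ connects $s$ to $t$ and $P\cup Q$ is resilient, then we can find a solution of cost at most $c_1(P)+c_2(Q)$.*

PROOF. Choose a simple $s$–$t$ path $p\subseteq P$ and let $q=(P\cup Q)\setminus p$. The bound follows from $c_2\le c_1$. □

4.1. *The Algorithm.* We construct a directed graph $\Gamma$ whose nodes are the ordered pairs of vertices of $G$.

- For all vertices $x,y,x',y'$, obtain $H$ from $G$ by deleting the edges and interior vertices of $R=R(x',y')$. If $x$ and $y$ remain in $H$, run the algorithm of Theorem 3.4 in $H$.
- If it returns $(P,Q)$, add to $\Gamma$ an arc from $(x,y)$ to the *reversed* pair $(y',x')$. Label the arc with $(P,Q,R)$, and give it length $c_1(P)+c_2(Q)+c_1(R)$.
- Find a shortest path in $\Gamma$ from $(s,s)$ to $(t,t)$, and convert it to a solution by the next lemma.

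Labels of different arcs may overlap arbitrarily. The lemma shows that this does no harm.

**LEMMA 4.2.** *A path of length $\gamma$ from $(s,s)$ to $(t,t)$ in $\Gamma$ yields a solution of cost at most $\gamma$.*

PROOF. Let $\bar P$ be the union of the edge sets $P$ and $R$ along the path, and let $\bar Q$ be the union of the sets $Q$. On each arc, $P$ connects $x$ to $x'$ and $R$ connects $x'$ to $y'$, the first coordinate of the next node. Thus $\bar P$ connects $s$ to $t$. By Proposition 4.1 it remains to show that $\bar P\cup\bar Q$ is resilient.

Fix a fragile element $z$, and let $S$ be the set of vertices reachable from $s$ in $\bar P\cup\bar Q$ without using $z$. We show that both coordinates of every node on the path lie in $S\cup\{z\}$. This holds for $(s,s)$.

Suppose that it holds for $(x,y)$, and let the next arc have label $(P,Q,R)$ and head $(y',x')$. The set $P\cup Q$ contains two independent paths of $H$ from $x,y$ to $x',y'$. If both avoid $z$, then both start in $S$, so $x',y'\in S$.

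Otherwise exactly one of them avoids $z$, and its end lies in $S$. The other contains $z$, so $z$ is an element of $H$. Hence $z$ is neither an edge nor an interior vertex of $R$. The remaining end of $R$ is therefore either $z$ itself or reachable along $R$, as required.

At the last node we obtain $t\in S$, since $t$ is not fragile. □

4.2. *The Structure of an Optimal Solution.* We now show that $\Gamma$ loses nothing.

**LEMMA 4.3.** *If the instance is feasible, then $\Gamma$ has a path from $(s,s)$ to $(t,t)$ of length at most $\mathsf{OPT}$.*

PROOF. Let $(p,q)$ be optimal, and let $v_0,\dots,v_L$ be the vertices of $p$ in order. Write $p[i,j]$ for the subpath from $v_i$ to $v_j$. An *ear* is a path in $q$ from some $v_l$ to some $v_r$, with $l<r$, that has no interior vertex on $p$. It *covers* the elements of $p$ strictly between its ends. Every fragile element $z$ of $p$ is covered by an ear. Indeed, an $s$–$t$ path in $p\cup q$ that avoids $z$ must pass from the part of $p$ before $z$ to the part after it.

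Choose a smallest family of ears $\beta_1,\dots,\beta_h$ covering all fragile elements of $p$, where $\beta_i$ runs from $v_{l_i}$ to $v_{r_i}$. No interval $[l_i,r_i]$ contains another, so we may assume that both $l_i$ and $r_i$ increase strictly with $i$. The family has the following properties.

1. We have $l_1=0$, $r_h=L$, and $l_{i+1}\le r_i$ for $i<h$, because all edges of $p$ are covered.
2. If $l_{i+1}=r_i$, then $v_{r_i}$ is not fragile, because no chosen ear covers it.
3. For $1<i<h$ we have $r_{i-1}\le l_{i+1}$, because otherwise $\beta_i$ could be dropped.
4. The ears share no interior vertex, and hence no edge. If $\beta_i$ and $\beta_j$ with $i<j$ shared one, their union would contain an ear from $v_{l_i}$ to $v_{r_j}$, which could replace both.

Put $r_0=0$ and $l_{h+1}=L$. For $1\le i\le h$ define
$$\alpha_i=p[r_{i-1},l_{i+1}],\qquad R_i=p[l_{i+1},r_i].$$
By properties 1 and 3, $p$ is the concatenation $\alpha_1R_1\alpha_2R_2\cdots\alpha_hR_h$.

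The path $\alpha_i$ ends where $\beta_{i+1}$ starts, and $\beta_i$ ends where $\alpha_{i+1}$ starts. We therefore have two $s$–$t$ walks
$$W_1=\alpha_1\beta_2\alpha_3\cdots,\qquad W_2=\beta_1\alpha_2\beta_3\cdots .$$
They use no edge of any $R_i$. We claim that they are independent. By property 4, they share no edge and no vertex outside $p$. Apart from $s$ and $t$, the vertices of $W_1$ on $p$ belong to the $\alpha_i$ with $i$ odd, and those of $W_2$ belong to the $\alpha_i$ with $i$ even. If $\alpha_i$ and $\alpha_j$ share a vertex and $i<j$, then $l_{i+1}=r_i$ and that vertex is $v_{r_i}$. By property 2 it is not fragile. This proves the claim.

In particular, $p\cup q$ remains resilient when the edges of any $R_i$ are deleted. If $R_i$ were not a $c_1$-shortest path, we could replace it by a cheaper one, and Proposition 4.1 would give a solution of cost less than $\mathsf{OPT}$. Hence $R_i=R(v_{l_{i+1}},v_{r_i})$.

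The paths $\alpha_i$ and $\beta_i$ are independent, since one lies on $W_1$ and the other on $W_2$. Both avoid the edges and interior vertices of $R_i$. By Theorem 3.4, $\Gamma$ has an arc from $(v_{r_{i-1}},v_{l_i})$ to $(v_{r_i},v_{l_{i+1}})$ of length at most $c_1(\alpha_i)+c_2(\beta_i)+c_1(R_i)$. These $h$ arcs lead from $(s,s)$ to $(t,t)$, and their total length is at most $c_1(p)+c_2(q)$. □

Constructing $\Gamma$ takes at most $n^4$ calls to Theorem 3.4, and its arc lengths are nonnegative. Lemmas 4.2 and 4.3 now give our main result.

**THEOREM 4.4.** *For undirected graphs with $c_1\ge c_2\ge0$ and $k=1$, there is a deterministic polynomial-time algorithm that finds an optimal solution to SSSPR or reports that none exists. The same holds if the single failure may be any edge or any vertex from a prescribed subset of $V\setminus\{s,t\}$.*

## 5. Hardness for Many Failures

In this section only edges fail. We use a large value of $k$ to build edges that the primary path can traverse for free, but that are useless for protection. The primary path and the backup then have to solve two separate path problems, and they save money only where their solutions agree.

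We reduce from Label Cover. An instance is a bipartite graph with sides $Y_1,Y_2$, no isolated vertices, and $M$ edges, which we call *constraints*. There is an alphabet $\Sigma$, and each constraint $f=(u,v)$, with $u\in Y_1$, has a map $\pi_f:\Sigma\to\Sigma$. A labeling $\lambda$ *satisfies* $f$ if $\pi_f(\lambda(u))=\lambda(v)$. For every $\delta>0$ there is an alphabet for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most $\delta M$ constraints [3], [13].

For each constraint $f$ and each $a\in\Sigma$, create a *choice edge* $e_{f,a}$ with two new ends and with $c_1=c_2=1$. Write $\operatorname{Ser}$ and $\operatorname{Par}$ for series and parallel composition. Form two networks with poles $s$ and $t$:
$$
G_1=\operatorname*{Ser}_{u\in Y_1}\ \operatorname*{Par}_{a\in\Sigma}\ \operatorname*{Ser}_{f\ni u}\ e_{f,a},
\qquad
G_2=\operatorname*{Ser}_{v\in Y_2}\ \operatorname*{Par}_{b\in\Sigma}\ \operatorname*{Ser}_{f\ni v}\ \operatorname*{Par}_{a:\,\pi_f(a)=b}\ e_{f,a}.
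$$
An empty parallel composition consists of two poles and no edge. In each expression, $e_{f,a}$ stands for a path of three edges: a new *connector*, the choice edge, and another new connector. Each choice edge occurs once in each network. The networks share only $s$, $t$, and the choice edges with their ends.

A simple $s$–$t$ path in $G_1$ selects labels $\lambda(u)$ on $Y_1$, and uses $e_{f,\lambda(u)}$ for each $f=(u,v)$. A simple $s$–$t$ path in $G_2$ selects labels $\lambda(v)$ on $Y_2$. For each $f=(u,v)$ it uses one edge $e_{f,a}$ with $\pi_f(a)=\lambda(v)$. Conversely, every such selection gives a path.

We obtain $G$ from $G_1\cup G_2$ as follows.

- Give every connector of $G_2$ the costs $c_1=2M$ and $c_2=0$.
- Subdivide every connector $xy$ of $G_1$ by a new vertex $\mu$, and give both halves the costs $c_1=c_2=0$.
- For each such connector, add four *auxiliary paths*: one from $s$ to $x$, one from $s$ to $y$, and two from $\mu$ to $t$. Each has two new interior vertices, and is a triangle if its ends coincide. Its edges have $c_1=2M$ and $c_2=0$.

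Let $k$ be twice the number of connectors of $G_1$.

**LEMMA 5.1.** *If an edge set $U$ connects $s$ to $t$ after any $k$ edge failures, then $G_2$ has an $s$–$t$ path whose choice edges all lie in $U$. The converse holds if $U$ contains every edge that is not a choice edge.*

PROOF. Each subdivided connector, with its auxiliary paths, contains two edge-disjoint $s$–$t$ walks, one through $x\mu$ and one through $y\mu$. Together with a path in $G_2$, this gives $k+1$ edge-disjoint walks and proves the converse.

Suppose now that $G_2$ has no path as stated. Let $S$ be the set of vertices reachable from $s$ along connectors of $G_2$ and choice edges in $U$. Then $t\notin S$. For each connector of $G_1$ and each of its two ends $x$, fail one edge. If $x\in S$, fail $x\mu$. Otherwise fail the first edge of the corresponding auxiliary path from $s$ to $x$.

These are $k$ failures. Afterwards, the only vertices that $s$ can reach in $U$ lie in $S$ or on auxiliary paths from $s$ to $S$. Thus $t$ is disconnected from $s$. □

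**THEOREM 5.2.** *For every fixed $\varepsilon>0$, it is NP-hard to approximate SSSPR within a factor of $2-\varepsilon$ when $k$ is part of the input. This holds even for simple graphs with backup costs in $\{0,1\}$.*

PROOF. Suppose that $\lambda$ satisfies every constraint. Let $p$ be the corresponding path in the subdivided network $G_1$. Let $q$ consist of all edges outside $p$ that are not choice edges. The $M$ choice edges of $p$ are also the choice edges of an $s$–$t$ path in $G_2$. By Lemma 5.1, $(p,q)$ is a solution, and its cost is $M$.

Suppose instead that every labeling satisfies at most $\delta M$ constraints, and consider a solution $(p,q)$ of cost less than $2M$. The path $p$ uses no connector of $G_2$ and no auxiliary edge. It therefore lies in the subdivided $G_1$ and selects labels on $Y_1$. Lemma 5.1 supplies a path in $G_2$ whose choice edges lie in $p\cup q$, and this path selects labels on $Y_2$.

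For each constraint $f$, each of the two paths uses one edge of the form $e_{f,a}$. If they use the same edge, the combined labeling satisfies $f$. Hence $p\cup q$ contains at least $(2-\delta)M$ choice edges, each costing 1 in either role. Thus every solution costs at least $(2-\delta)M$. Taking $\delta<\varepsilon$ completes the proof. □

## 6. Conclusions

We have determined the approximability of SSSPR at the two ends of the range of $k$. One failure can be handled exactly, while the factor 2 is optimal for unbounded $k$ unless P = NP. Neither argument settles a fixed $k\ge2$. Lemma 2.1 detects only cuts consisting of a single element, and our reduction spends two failures on every connector of $G_1$. Is the problem solvable in polynomial time for each fixed $k$? For $k=1$, can the determinant computations be replaced by a fast combinatorial procedure?
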